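# Optimal Cyclic Orders for Entrywise Optimization of the Regularized Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The saddle-point form of the regularized risk has one term for each nonzero entry of the data matrix, so an optimizer can sweep the data entry by entry. We ask how much the best order of such a sweep is worth. Every data matrix has one order, valid for all losses and regularizers, with which a deterministic method solves smooth, strongly convex problems in $O((1+\sigma)\log(1/\varepsilon))$ epochs. Here $\sigma$ is the largest Euclidean norm of a row or column of the normalized matrix. Batch methods pay the spectral norm, which can be polynomially larger. The order is computable in deterministic polynomial time, and a single shuffle is almost as good. For proximal span methods on multi-output problems, we prove a matching lower bound for every matrix. Orders that keep rows together, or that ignore the data, cannot attain this rate. When entries may be repeated, we determine the optimal number of reads for every matrix up to a squared logarithm.

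## 1 Introduction

Given data points $x_1,\dots,x_m\in\mathbb R^d$, convex losses $\ell_i$ and convex penalties $\phi_j$, a linear model is trained by solving

$$\min_w\; P(w):=\lambda\sum_{j=1}^d\phi_j(w_j)+\frac1m\sum_{i=1}^m\ell_i(\langle w,x_i\rangle).\tag{1}$$

Support vector machines, logistic regression and the LASSO are all of this form. Let $X$ be the matrix with rows $x_i$, and let $\Omega$ be the set of its nonzero entries. Matsushima, Yun, Zhang and Vishwanathan [17] observed that the associated saddle function

$$f(w,\alpha)=\lambda\sum_j\phi_j(w_j)-\frac1m\sum_{(i,j)\in\Omega}\alpha_ix_{ij}w_j-\frac1m\sum_i\ell_i^\star(-\alpha_i)\tag{2}$$

can be optimized one entry at a time. Their algorithm, DSO, reads each entry once per *epoch*. They prove a duality gap of $O(\sqrt{d/T})$ after $T$ epochs, or $O(1/\sqrt T)$ for the quadratic penalty. The proof works for every order of the entries, and this is what allows them to parallelize.

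Such a proof cannot tell good orders from bad ones, and cyclic orders have a poor reputation. Batch methods need a number of epochs proportional to the spectral norm of $X$ [9]. Random sampling replaces that norm by the largest row norm [2, 28]. The same methods can slow down badly when run cyclically [10, 23], and deterministic finite-sum methods cannot beat batch methods in the worst case [26]. These negative results, however, concern methods that read whole rows or whole columns. An entrywise sweep can interleave the rows, and we show that this freedom changes the answer.

Write $\sigma(X)$ for the largest Euclidean norm of a row or column of $X$. Our contributions are as follows.

- For every $X$ we construct one order of $\Omega$ with which a deterministic method needs a number of epochs proportional to $\sigma(X)$. There is no additional logarithmic factor, and the work per entry is constant on average.
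- We show that, for every $X$, no predetermined sequence of orders does better within a standard class of methods. Row-by-row orders and data-independent orders can be worse by a factor $\sqrt n$ on $n\times n$ data.
- We allow entries to be read at different frequencies, and identify the quantity that governs the optimal number of reads. The resulting running time also improves on the bound for randomized entry sampling in [8].

## 2 Rescaling the Saddle-Point Problem

We allow each $w_j$ and $\alpha_i$ to lie in $\mathbb R^D$, as in multi-class or multi-task learning. Problem (1) is the case $D=1$. All functions are closed, proper and convex. An *operation* is an arithmetic step in $\mathbb R^D$, or a proximal step on one $\phi_j$ or $\ell_i^\star$. Throughout, $C$ denotes a universal constant that may change between occurrences.

Call the rows and columns *lines*, let $V$ be the set of lines, and assume that none is zero. For scales $s_w,s_\alpha>0$ put

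$$z=(s_ww,\ s_\alpha\alpha),\qquad A=\frac{X}{ms_ws_\alpha},\qquad S=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},$$

and

$$g_j(z_j)=\lambda\phi_j(z_j/s_w),\qquad g_i(z_i)=\tfrac1m\ell_i^\star(-z_i/s_\alpha),\qquad g=\sum_{u\in V}g_u .$$

If $y$ corresponds to $(w',\alpha')$, then

$$G(z,y):=g(z)-g(y)+\langle Sz,z-y\rangle=f(w,\alpha')-f(w',\alpha).$$

In the *smooth case*, each $\phi_j$ is 1-strongly convex and each $\ell_i$ is $\beta$-smooth. We then take $s_w=\sqrt\lambda$ and $s_\alpha=1/\sqrt{m\beta}$. Every $g_u$ is 1-strongly convex, $A=\sqrt{\beta/(\lambda m)}\,X$, and there is a unique saddle point $z^*$.

For a set $W$ of entries, $A[W]$ keeps only those entries. For a set $U$ of lines, $S[U]$ is the principal submatrix on $U$, padded with zeros when needed. Matrix norms are spectral norms.

### 2.1 Nested Optimization

A short stretch of a well-mixed sweep gives a crude approximation of $S$. We apply crude approximations only to short displacements, and correct them less often with better ones.

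A *hierarchy* consists of sets $V=V_{-1}\supseteq V_0\supseteq\dots\supseteq V_L=\emptyset$, positive integers $K_0,\dots,K_{L-1}$, and tolerances $\rho_l>0$ such that

$$\|S-S[V_l]\|\le\rho_l\qquad(0\le l\le L).$$

A *surrogate* at level $l$ is a matrix $\tilde S$ on $V_l$ with $\|\tilde S-S[V_l]\|\le\rho_l$. Set $\gamma_L=15\rho_L$ and $\gamma_l=15\rho_l+\gamma_{l+1}/K_l$, so that

$$\gamma_0=15\sum_{l=0}^L\frac{\rho_l}{K_0\cdots K_{l-1}}.\tag{3}$$

**Algorithm 1.** Set $c_0=0$. For $t=0,1,\dots$, compute

$$z_t=\mathrm{Inner}(0,g,Sc_t,c_t),\qquad c_{t+1}=\arg\min_y\; g(y)+\langle Sz_t,y\rangle+\tfrac{\gamma_0}2\|y-c_t\|^2 .$$

The procedure $\mathrm{Inner}(l,g,b,c)$ has its own local variables, acts on the coordinates in $V_{l-1}$, and returns $\hat z$.

1. Put $g'=g+3\rho_l\|\cdot-c\|^2$.
2. On $V_{l-1}\setminus V_l$, let $\hat z$ minimize $g'+\langle b,\cdot\rangle$. If $l=L$, return.
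3. On $V_l$, set $c_0=c$. For $t=0,\dots,K_l-1$, take the next two level-$l$ surrogates $\tilde S,\tilde S'$ and compute
$$b_t=b+\tilde S(c_t-c),\qquad z_t=\mathrm{Inner}(l+1,g',b_t,c_t),$$
$$c_{t+1}=\arg\min_y\; g'(y)+\langle b_t+\tilde S'(z_t-c_t),y\rangle+\tfrac{\gamma_{l+1}}2\|y-c_t\|^2 .$$
4. On $V_l$, let $\hat z$ be the average of the $z_t$.

At every depth, $g'$ is the original $g$ plus an isotropic quadratic. Each minimization therefore costs one proximal step per coordinate.

## 3 Ordering the Entries

Our task is to cut a single epoch into all the surrogates that one call of Inner needs. We build a binary tree of subsets of $\Omega$. Each split discards the entries that are too large for its depth, and divides the rest by a Kadison–Singer signing. A set $W$ at depth $k$ then satisfies

$$\|2^kA[W]-A\|\le C\sigma(A)(3/2)^k .$$

Its share of the tree is $2^{-k}$, and this shrinks faster than its error grows. The difference leaves room for all levels within one epoch. We choose disjoint sets from the tree, list them in the order in which Inner uses them, and append the remaining entries.

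Two features make this efficient. First, short lines are dropped at deep levels, so that the proximal steps cost no more than the reads. Second, the algorithm only accumulates a matrix-vector product while it reads one set. The entries of that set can thus be processed in parallel without changing the result.

### 3.1 Convergence Analysis

**Theorem 1.** *For every $X$ there is an order of $\Omega$, depending on $X$ alone, with which one iteration of Algorithm 1 consists of three epochs. An iteration takes $O(|\Omega|)$ operations, and the working memory is $O((m+d)\log\log(m+d))$. For every $g$ and every $y\in\operatorname{dom}g$, the average $\bar z_T$ of $z_0,\dots,z_{T-1}$ satisfies*

$$G(\bar z_T,y)\le\frac{C\sigma(A)\|y\|^2}{T}.\tag{4}$$

*In the smooth case,*

$$\|c_T-z^*\|^2\le\exp\Big(-\frac{T}{1+C\sigma(A)}\Big)\|z^*\|^2.\tag{5}$$

*For rational $X$, the order is computable in deterministic polynomial time. With probability at least $1-\delta$, a uniformly random order drawn once has the same properties for all $g$ simultaneously, with $C$ replaced by $C\sqrt{\log((m+d)/\delta)}$.*

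**Proof.** See Appendix A.3.

To interpret the theorem, suppose that every line of $A$ has $s$ nonzero entries, all equal to $a$. The batch bound is of order $as$ epochs per constant reduction of the error. Ours is of order $1+a\sqrt s$, which is also the bound for random sampling of rows. The two agree whenever the largest row norm and the largest column norm are comparable.

For 1-Lipschitz losses and any separable convex penalty, take $s_w=1/R$ and $s_\alpha=1/\sqrt m$. Then (4) gives

$$P(\bar w_T)-\min_{\|w\|\le R}P(w)\le \frac{C\sigma(X)R}{\sqrt m\,T}.$$

### 3.2 Repeated Entries

Large entries may deserve more reads than small ones. Let $N(\tau)$ be the least number of entries whose removal from $A$ leaves every line with norm at most $\tau$, and define

$$\Lambda(A)=\sup_{\tau>0}\ \tau N(\tau).$$

**Theorem 2.** *Let $|\Omega|\ge2$ and $\varepsilon\le1/2$. There is a periodic sequence of entries, depending on $X$ alone, with which Algorithm 1 attains $\|c_T-z^*\|^2\le\varepsilon\|z^*\|^2$ in the smooth case after*

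$$O\Big(\big(|\Omega|\log|\Omega|+\Lambda(A)\log^2|\Omega|\big)\log(1/\varepsilon)\Big)$$

*reads and operations. For rational $X$, the sequence is computable in deterministic polynomial time. A randomized construction takes near-linear time, succeeds with probability at least $1-\delta$, and loses a further factor $\sqrt{\log((m+d)/\delta)}$.*

**Proof.** See Appendix A.4.

Let $A_u$ denote line $u$. For $0<p<2$, removing its $k$ largest entries leaves norm at most $\|A_u\|_p(k+1)^{1/2-1/p}$. Taking $p=2/3$ gives $N(\tau)\le\sum_u\|A_u\|_{2/3}/\tau$. Taking $p=1$ gives $N(\tau)\le\sum_u\|A_u\|_1^2/\tau^2$. Since also $N(\tau)\le|\Omega|$,

$$\Lambda(A)\le\min\Big\{|\Omega|\,\sigma(A),\ \sum_u\|A_u\|_{2/3},\ \Big(|\Omega|\sum_u\|A_u\|_1^2\Big)^{1/2}\Big\}.$$

Up to a constant, the last expression is the one that governs the entry-sampling methods of Carmon et al. [8] for Euclidean games and regression. It can be much larger than $\Lambda$. For the $n\times n$ circulant whose first row is $(nk^{-3/2})_{k\le n}$, it is of order $n^{5/2}$, whereas $\Lambda=\tilde O(n^2)$.

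## 4 Lower Bounds

We use an entrywise version of the proximal algorithm class of Zhang, Hong and Zhang [27]. A *schedule* is a sequence of entries fixed before $g$ is seen. In a *span method*, each line $u$ holds iterates, initially just $0$, and messages, initially none.

- At any time, $u$ may add the iterate $\operatorname{prox}_{tg_u}(v)$, where $t>0$ and $v$ is in the span of its iterates and messages.
- When entry $(i,j)$ is read, each of its two lines receives $a_{ij}$ times a vector from the span of the other's iterates. The two messages may be sent in either order.
- Each output coordinate lies in the span of that line's iterates.

This class contains Algorithm 1 and the proximal form of DSO. We say that a schedule *forces error $\varepsilon$* if, for some $D$ and some 1-strongly convex functions $g_u$, we have $z^*\ne0$ and every span method outputs $z$ with $\|z-z^*\|^2\ge\varepsilon\|z^*\|^2$.

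**Theorem 3.** *Let $A$ be any nonzero matrix.*

*(a) Every schedule of $T\ge1$ epochs, whose orders may differ, forces error $\frac14e^{-23T/\sigma(A)}$.*

*(b) Every schedule of $T'$ reads that contains each entry forces error $\frac14e^{-23T'/\Lambda(A)}$.*

**Proof.** See Appendix A.5.

Thus, for every matrix with $\sigma(A)\ge1$ and every $\varepsilon\le1/8$, the optimal number of epochs is $\Theta(\sigma(A)\log(1/\varepsilon))$. One repeated order is as good as any predetermined sequence of orders. Theorem 2 is likewise optimal up to $\log^2|\Omega|$ when $\Lambda(A)\ge|\Omega|$.

The next theorem shows that the order must interleave the rows and must depend on the data. It also gives a lower bound for scalar outputs.

**Theorem 4.** *Let $a>0$ and $T\ge1$, and let $n$ be even.*

*(a) For the $n\times n$ matrix with all entries $a$, any $T$ epochs that read one whole row after another force error $\frac14e^{-CT/(an)}$.*

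*(b) For every order of the $n^2$ positions there is a matrix with entries in $[0,a]$ such that $T$ epochs in the induced order force error $\frac14e^{-CT/(an)}$.*

*(c) For every $k\ge1$ there is a matrix with row norms $a\sqrt2$ and $\sigma(A)=2a\sqrt k$ such that every order, repeated $T$ times, forces error $\frac16e^{-32T/\sigma(A)}$ with $D=1$.*

**Proof.** See Appendix A.5.

In (a) and (b) we have $\sigma(A)\le a\sqrt n$, so the loss against Theorem 1 is of order $\sqrt n$ when $a\sqrt n\ge1$. Part (b) covers the schedule of DSO if its partition and its orders within blocks are fixed before the data are seen. Fresh random sampling can use the *smaller* of the largest row norm and the largest column norm [2]. Part (c) shows that a fixed order can be forced to pay the *larger* one even in problem (1).

## 5 Related Work

Tan et al. [24] and Carmon et al. [8] combine entrywise updates with variance reduction, using fresh random samples throughout. Cyclic and shuffled methods have data-dependent analyses [6, 22], and good orders of the examples have been studied in [15, 18]. Oswald and Zhou [21] use matrix paving, a consequence of the Kadison–Singer theorem, to find good orders for Gauss–Seidel. These works order whole examples or coordinates. We know of no earlier method that attains (5) with a fixed order.

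Our tools have several sources. Entrywise sparsification goes back to Achlioptas and McSherry [1], and is used to precondition ridge regression in [5]. Repeated halving by the theorem of Marcus, Spielman and Srivastava [16] appears in [20]. We use the form of that theorem due to Kyng, Luh and Song [13], made algorithmic by Ezeunala and Jiang [11]. Lemma 1 below is the relaxed proximal step of [7, 19]. Our recursion is a form of sliding [4, 14], and its nested reference points resemble those of [29]. The lower bounds distribute the links of Nesterov's quadratic chain among different parties, as in [3, 26].

Methods that build and store a low-rank model of the matrix can also reduce the number of passes [12]. They use more memory and lie outside the class of Section 4.

## 6 Discussion and Conclusion

The number of epochs needed by the best predetermined order is governed by $\sigma(A)$. If entries may be repeated, the number of reads is governed by $\Lambda(A)$. On data with comparable row and column norms, a fixed order recovers the gain usually credited to random sampling.

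These are complexity results. Our constants are large, and we have run no experiments. The deterministic construction takes polynomial rather than near-linear time. Theorem 3 concerns span methods and lets $D$ grow with the schedule. We do not know whether a single-loop update, as simple as that of DSO, can attain (5).

## A Proofs

### A.1 The Nested Method

For a skew-symmetric matrix $M$ and a triple $(g,b,c)$, put

$$Q_M(z,y)=g(z)-g(y)+\langle b+M(z-c),z-y\rangle .$$

This is convex in $z$, because $\langle M(z-c),z-y\rangle=\langle M(y-c),z-y\rangle$. Call $z$ a *$\gamma$-solution* if $Q_M(z,y)\le\frac\gamma2\|y-c\|^2$ for all $y\in\operatorname{dom}g$.

**Lemma 1.** *Let $z$ be a $\gamma$-solution, let $g$ be $\mu$-strongly convex with $\mu\ge0$, and let $\zeta$ be any vector. If $c^+$ minimizes $g+\langle b+M(z-c)+\zeta,\cdot\rangle+\frac\gamma2\|\cdot-c\|^2$, then*

$$Q_M(z,y)\le\tfrac\gamma2\|y-c\|^2-\tfrac{\gamma+\mu}2\|y-c^+\|^2+\langle\zeta,y-c^+\rangle .$$

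*Proof.* Write $v=b+M(z-c)$. Strong convexity of the minimized function gives

$$g(c^+)-g(y)+\langle v+\zeta,c^+-y\rangle\le\tfrac\gamma2\|y-c\|^2-\tfrac\gamma2\|c^+-c\|^2-\tfrac{\gamma+\mu}2\|y-c^+\|^2 .$$

Add the inequality $g(z)-g(c^+)+\langle v,z-c^+\rangle\le\frac\gamma2\|c^+-c\|^2$. ∎

**Lemma 2.** *For any choice of surrogates, $\mathrm{Inner}(l,g,b,c)$ returns a $\gamma_l$-solution for the matrix $S[V_{l-1}]$.*

*Proof.* We use downward induction on $l$. Write $\rho=\rho_l$, $K=K_l$, $\gamma'=\gamma_{l+1}$ and $M=S[V_l]$. When $l=L$, omit the part concerning $V_l$ and read $\gamma'/K$ as zero.

First work on $V_l$. Fix $y$, and put $p_t=\|y-c_t\|$ and $q_t=\|z_t-c\|$. By induction, $z_t$ is a $\gamma'$-solution for $(g',b_t,c_t)$ and $M$. Apply Lemma 1 with $\mu=6\rho$ and $\zeta=(\tilde S'-M)(z_t-c_t)$. Since

$$b_t+M(z_t-c_t)=b+M(z_t-c)+(\tilde S-M)(c_t-c),$$

we obtain, with $Q_M$ referring to $(g,b,c)$,

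$$Q_M(z_t,y)+3\rho(q_t^2-p_0^2)\le\tfrac{\gamma'}2(p_t^2-p_{t+1}^2)-3\rho p_{t+1}^2+\rho\big[\|c_t-c\|\|z_t-y\|+\|z_t-c_t\|p_{t+1}\big].$$

The bracket is at most

$$(p_t+p_0)(q_t+p_0)+(q_t+p_0+p_t)p_{t+1}\le\tfrac32(p_t^2+p_{t+1}^2+q_t^2)+\tfrac52p_0^2 .$$

Hence

$$Q_M(z_t,y)+\tfrac32\rho q_t^2\le\tfrac{\gamma'+3\rho}2(p_t^2-p_{t+1}^2)+\tfrac{11}2\rho p_0^2 .$$

Averaging over $t$ and using convexity gives

$$Q_M(\hat z,y)+\tfrac32\rho\|\hat z-c\|^2\le\Big(\frac{\gamma'}{2K}+7\rho\Big)\|y-c\|^2.\tag{6}$$

On $V_{l-1}\setminus V_l$, the minimization in step 2 gives

$$g(\hat z)-g(y)+\langle b,\hat z-y\rangle+3\rho\|\hat z-c\|^2\le3\rho\|y-c\|^2 .$$

By separability, (6) therefore holds on all of $V_{l-1}$.

Finally, $\Delta=S[V_{l-1}]-M$ is skew-symmetric. It is a principal submatrix of $S-S[V_l]$, so $\|\Delta\|\le\rho$. Thus

$$\langle\Delta(\hat z-c),\hat z-y\rangle=\langle\Delta(\hat z-c),c-y\rangle\le\tfrac\rho2\big(\|\hat z-c\|^2+\|y-c\|^2\big).$$

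Adding this to (6) shows that $\hat z$ is a $(\gamma'/K+15\rho)$-solution. ∎

In the outer loop, $Q_S(z_t,y)=G(z_t,y)$. The two lemmas give

$$G(z_t,y)\le\tfrac{\gamma_0}2\|y-c_t\|^2-\tfrac{\gamma_0+\mu}2\|y-c_{t+1}\|^2 .$$

Averaging proves the first inequality below. Taking $y=z^*$ and $\mu=1$, and using $G(z_t,z^*)\ge0$, proves the second in the smooth case:

$$G(\bar z_T,y)\le\frac{\gamma_0\|y\|^2}{2T},\qquad\|c_T-z^*\|^2\le\Big(\frac{\gamma_0}{1+\gamma_0}\Big)^T\|z^*\|^2.\tag{7}$$

### A.2 Splitting the Entries

For real symmetric matrices $H_e$ of rank at most one and dimension $n$, consider signs $\xi_e\in\{\pm1\}$ satisfying

$$\Big\|\sum_e\xi_eH_e\Big\|\le\chi\Big\|\sum_eH_e^2\Big\|^{1/2}.\tag{8}$$

We use three known results.

- Such signs exist with $\chi=4$ [13, Corollary 1.6].
- For rational matrices, they can be found in deterministic polynomial time with $\chi=13$ [11, Theorem 1.1].
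- Independent uniform signs violate (8) with probability at most $2ne^{-\chi^2/2}$ [25].

Fix $\bar\sigma\ge\sigma(A)$ and $\chi\ge1$, and put $\theta_k=(\bar\sigma/\chi)(2/3)^k$. The root of our tree is $\Omega$. To split a set $W$ at depth $k$, first discard its entries with $|a_e|>\theta_k$. For each remaining entry $e=(i,j)$ define

$$\pi_e=\mathbf e_i+\operatorname{sgn}(a_e)\mathbf e_j\in\mathbb R^V,\qquad v_e=\pi_e\oplus\frac{|a_e|}{\theta_k}\pi_e,\qquad H_e=|a_e|\,v_ev_e^\top .$$

Choose signs satisfying (8), and let the children $W_+$ and $W_-$ be the two sign classes. The $H_e$ are rational when $A$, $\bar\sigma$ and $\chi$ are.

**Lemma 3.** *Every set $W$ at depth $k$ satisfies $\|2^kA[W]-A\|\le C_0\chi\bar\sigma(3/2)^k$, where $C_0=2880$.*

*Proof.* Follow a path from the root, and let $r_k=\sigma(A[W])$ for its set $W$ at depth $k$. Each $v_e$ has four nonzero coordinates, of magnitude at most one. Hence $H_e^2\preceq16a_e^2\Pi_e$, where $\Pi_e$ projects onto those coordinates. It follows that $\|\sum H_e^2\|\le16r_k^2$, and so $\|\sum\xi_eH_e\|\le4\chi r_k$.

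The matrix $A[W_+]-A[W_-]$ is a submatrix of $\sum\xi_eH_e$. The entry of $\sum\xi_eH_e$ joining the two copies of line $u$ is $\sum_{e\in u}\xi_ea_e^2/\theta_k$. Therefore

$$\|A[W_+]-A[W_-]\|\le4\chi r_k,\qquad r_{k+1}^2\le\tfrac12r_k^2+2\chi\theta_kr_k .$$

Write $r_k=\bar\sigma2^{-k/2}y_k$. The second inequality implies $y_{k+1}\le y_k+2(2\sqrt2/3)^k$. Since $y_0\le1$, we have $y_k\le36$ for all $k$.

In each line, the discarded entries have absolute sum at most $r_k^2/\theta_k$. By the Schur test, they form a matrix of norm at most $r_k^2/\theta_k$. Consequently

$$2^k\|2A[W_\pm]-A[W]\|\le2^k\big(4\chi r_k+r_k^2/\theta_k\big)\le1440\,\chi\bar\sigma(3/2)^k .$$

Summing along the path proves the claim. ∎

### A.3 Proof of Theorem 1

Build the tree with $\sigma(A)\le\bar\sigma\le2\sigma(A)$. Rescaling $A$ and $\bar\sigma$ together does not affect the construction, so we may build it from $X$. Define

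$$h_0=0,\qquad h_{l+1}=\lceil3h_l/2\rceil+1,\qquad K_l=2^{h_{l+1}-h_l},\qquad k_l=h_{l+1}+l+2,$$

and put $\rho_l=C_0\chi\bar\sigma(3/2)^{k_l}$. Let $V_l$ consist of the lines with more than $2^{k_l}$ nonzero entries, and let $L$ be the first level at which this set is empty.

*This is a hierarchy.* Suppose that $B$ has at most $s$ nonzeros per row and column norms at most $\sigma(A)$. Cauchy–Schwarz gives

$$\|Bv\|^2\le s\sum_{i,j}b_{ij}^2v_j^2\le s\,\sigma(A)^2\|v\|^2 .$$

Apply this to the rows outside $V_l$. Apply its transpose to the remaining entries in columns outside $V_l$. Together they give $\|S-S[V_l]\|\le2^{1+k_l/2}\sigma(A)\le\rho_l$.

*The surrogates fit into one epoch.* One call of $\mathrm{Inner}(0,\cdot)$ uses $2^{h_{l+1}+1}$ surrogates at level $l<L$. Consider the tree node whose address is $l$ plus signs followed by one minus sign. It has exactly $2^{k_l-l-1}=2^{h_{l+1}+1}$ descendants at depth $k_l$. These sets, over all $l<L$, are pairwise disjoint.

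For each such set $W$, restrict the skew matrix of $2^{k_l}A[W]$ to $V_l$. By Lemma 3, this is a level-$l$ surrogate. List the sets in their order of use, and append all other entries. Inner then takes one epoch. The products $Sc_t$ and $Sz_t$ take one epoch each.

*The rate.* We have $k_l\le\frac32h_l+l+\frac72$ and $(3/2)^{3/2}/2<0.92$. Also $h_l\ge(3/2)^{l-1}$ for $l\ge1$. By (3),

$$\gamma_0\le15C_0\chi\bar\sigma\sum_{l\ge0}(3/2)^{l+7/2}\,0.92^{h_l}\le C\chi\sigma(A).$$

With $\chi=13$, (7) gives (4) and (5).

*The cost.* The degrees of the lines sum to $2|\Omega|$, so $|V_l|\le2^{1-k_l}|\Omega|$. Apart from reads, a call of $\mathrm{Inner}(0,\cdot)$ costs a constant times

$$|V|+\sum_{l<L}2^{h_{l+1}}|V_l|\le3|\Omega|.$$

If $L\ge1$, then $2^{k_{L-1}}<m+d$. Hence $L=O(\log\log(m+d))$, and fewer than $m+d$ splits and cut positions are needed. Each level stores a constant number of vectors. This proves the bounds on memory and construction time.

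*A random order.* Give each entry an independent uniform label in $[0,1)$, and use its binary digits as its signs. By a union bound, all splits satisfy (8) with probability at least $1-\delta$ when $\chi^2=2\ln(4(m+d)^2/\delta)$.

A set at depth $k$ now consists of the entries with $|a_e|\le\theta_{k-1}$ whose labels lie in a given dyadic interval. Rearrange the chosen intervals into their order of use, place the rest of $[0,1)$ after them, and sort the entries by the rearranged labels. Entries above the current threshold are skipped as they pass. The rearranged labels are still independent and uniform, so the order is uniformly random. The cut positions are multinomial and independent of that order, so they can be drawn once for a given shuffle. The success event does not involve $g$. ∎

### A.4 Proof of Theorem 2

In each line, mark as few of the largest entries as are needed to leave norm at most $\tau$, breaking ties consistently. Let $F(\tau)$ be the set of marked entries. These sets decrease with $\tau$. Any feasible removal set contains at least the marked number of entries from each line, so $|F(\tau)|\le2N(\tau)$.

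By sorting, find $\tau_0$ between $\sup_\tau\tau|F(\tau)|/|\Omega|$ and twice that value. Put $\tau_t=2^t\tau_0$. Then $\tau_0\le4\Lambda(A)/|\Omega|$ and $|F(\tau_t)|\le2^{-t}|\Omega|$. The layers

$$\Omega_0=\Omega\setminus F(\tau_0),\qquad\Omega_t=F(\tau_{t-1})\setminus F(\tau_t)\quad(t\ge1)$$

partition $\Omega$. They satisfy $\sigma(A[\Omega_t])\le\tau_t$ and $|\Omega_t|\le2^{1-t}|\Omega|$.

Split each layer as in Lemma 3, with $\bar\sigma=\tau_t$, always following the smaller child. Let $W_{t,k}$ be the set reached at depth $k$. With $k(t,l)=\lceil3(l-t)/2\rceil$, define

$$B_l=\sum_{t\ge l}A[\Omega_t]+\sum_{t<l}2^{k(t,l)}A[W_{t,k(t,l)}].$$

Lemma 3 and the bound $|W_{t,k}|\le2^{-k}|\Omega_t|$ give

$$\|A-B_l\|\le\tfrac32C_0\chi\tau_l\sum_{i\ge1}0.92^i\le C_1\chi\tau_l,$$

$$\operatorname{nnz}(B_l)\le2^{-l}|\Omega|\Big(4+2\sum_{i\ge1}2^{-i/2}\Big)\le9\cdot2^{-l}|\Omega|,$$

where $C_1$ is a universal constant.

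Let $V_l$ contain the lines that meet some $B_{l'}$ with $l'\ge l$. Then $|V_l|\le36\cdot2^{-l}|\Omega|$, so $V_L=\emptyset$ for some $L=O(\log|\Omega|)$. Let $\tilde S_l$ be the skew matrix of $B_l$. It is supported on $V_l$, so

$$\|\tilde S_l-S[V_l]\|\le C_1\chi\tau_l,\qquad\|S-S[V_l]\|\le2C_1\chi\tau_l .$$

Take $\rho_l=2C_1\chi\tau_l$ and $K_l=2$, and use $\tilde S_l$ for every surrogate at level $l$.

Each level costs $O(|\Omega|)$ per outer iteration, and (3) gives $\gamma_0=O(\chi\tau_0\log|\Omega|)$. The stated bound follows from (7) with $\chi=13$. With random signs, each of the $O(\log^2|\Omega|)$ splits takes linear time. A union bound then allows $\chi=O(\sqrt{\log((m+d)/\delta)})$. ∎

### A.5 Proofs of the Lower Bounds

All instances use one quadratic. Given $\nu>0$, let $q\in(0,1)$ solve $q=\nu(1-q)^2$, and put $\kappa=\nu(1-q)$. Since $2\sinh(\frac12\ln\frac1q)=\nu^{-1/2}$, we have $\ln(1/q)\le\nu^{-1/2}$. For $\eta\in\mathbb R^{R+1}$ define

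$$\psi(\eta)=\tfrac12\sum_{s=0}^R\eta_s^2+\tfrac\kappa2\eta_R^2-(1+\kappa)\eta_0,\qquad\Phi(\eta)=\psi(\eta)+\tfrac\nu2\sum_{s=1}^R(\eta_{s-1}-\eta_s)^2 .$$

Substitution shows that $\eta_s^*=q^s$ minimizes $\Phi$. Moreover,

$$\nu\sum_{s=1}^R(\eta^*_{s-1}-\eta^*_s)^2=\sum_{s=1}^Rq^{2s-1}\le\|\eta^*\|^2.\tag{9}$$

We *switch off* a line by letting $g_u$ be the indicator of $\{0\}$. Such a line sends only zeros. The model is symmetric under exchanging rows and columns.

**Lemma 4.** *Let $B$ be the submatrix of $A$ on rows $I$ and columns $J$, and let $\vartheta>0$. Suppose that the reads of entries of $B$ can be cut into $P\ge1$ consecutive segments. Suppose that each segment $s$ has weights $\omega_{is}\in[0,1]$ such that*

$$B^\top\operatorname{diag}(\omega_{\cdot s})B\mathbf 1=\vartheta^2\mathbf 1,$$

*and that either the segment is a single read, or $\omega_{is}=0$ for every row read in it. Then the schedule forces error $\frac14e^{-4(P+1)/\vartheta}$.*

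*Proof.* Take $R=2P+1$ and $\nu=\vartheta^2/4$, and set $\omega_{is}=\omega_{iP}$ for $s>P$. Let $\mathbb R^D$ have the orthonormal basis $\mathbf e_0,\dots,\mathbf e_{2R+1}$. Put

$$\mathbf u_s=\frac{\mathbf e_{2s}+\mathbf e_{2s+1}}{\sqrt2}\quad(0\le s\le R),\qquad\mathbf d_s=\frac{\mathbf e_{2s-1}-\mathbf e_{2s}}{\sqrt2}\quad(1\le s\le R).$$

For $j\in J$, set $g_j(\sum_s\eta_s\mathbf u_s)=\psi(\eta)$. For $i\in I$, set

$$g_i\Big(\sum_{s:\,\omega_{is}>0}\zeta_s\mathbf d_s\Big)=\sum_{s:\,\omega_{is}>0}\frac{\zeta_s^2}{2\omega_{is}}.$$

Both functions are $+\infty$ outside the indicated spans, and both are 1-strongly convex. Switch off all other lines.

Put $w^*=\sum_sq^s\mathbf u_s$. We claim that the saddle point is

$$z_j^*=w^*,\qquad z_i^*=-(B\mathbf 1)_i\sum_s\omega_{is}\langle\mathbf d_s,w^*\rangle\mathbf d_s .$$

The rows are best responses to the columns. By the assumption on the weights, the optimality condition for column $j$ says that $w^*$ minimizes $g_j(w)+\frac{\vartheta^2}2\sum_s\langle\mathbf d_s,w\rangle^2$. This function is $\Phi(\eta)$, because $\langle\mathbf d_s,w\rangle=(\eta_{s-1}-\eta_s)/2$. The claim follows.

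Using $\omega_{is}^2\le\omega_{is}$, the identity $\sum_i\omega_{is}(B\mathbf 1)_i^2=|J|\vartheta^2$, and (9), we get $\|z^*\|^2\le2|J|\,\|\eta^*\|^2$.

Let $E_k=\operatorname{span}(\mathbf e_0,\dots,\mathbf e_k)$. We show that, before segment $s$, the columns in $J$ hold only vectors in $E_{2s-1}$, and the rows in $I$ hold only vectors in $E_{2s}$. This is true initially, and the respective proximal maps preserve these spaces.

- If $\omega_{is}=0$ for every row read in the segment, the iterates of those rows lie in $E_{2s}\cap\operatorname{dom}g_i\subseteq E_{2s-2}$. Nothing leaves the stated spaces.
- In a single read, the column receives a vector in $E_{2s}$ and stays within $E_{2s+1}$. The row then stays within $E_{2s+2}$.

This completes the induction. Every output column lies in $E_{2P+1}$, and is thus orthogonal to $\mathbf u_s$ for $s>P$. Hence

$$\|z-z^*\|^2\ge|J|\sum_{s=P+1}^{2P+1}q^{2s}\ge\tfrac12q^{2P+2}|J|\,\|\eta^*\|^2\ge\tfrac14q^{2P+2}\|z^*\|^2 .$$

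Finally, $\ln(1/q)\le2/\vartheta$. ∎

**Proof of Theorem 3.** Suppose that a set $F$ of entries in one line has norm $\tau$, and that each is read at most $T\ge1$ times. By symmetry, let the line be a column, and let $B$ consist of $F$.

Cut the reads of $F$ greedily. Take the longest run, possibly empty, whose distinct entries have total squared magnitude at most $\tau^2/2$. Make the next read a segment by itself, and repeat. Each run together with its following read uses more than $\tau^2/2$ of the available total $T\tau^2$. Hence there are fewer than $2T$ single reads, and $P\le4T-1$.

For a run, the unread rows carry squared magnitude at least $\tau^2/2$. Give them a common weight that makes the weighted total exactly $\tau^2/2$. For a single read, give every row weight $1/2$. Lemma 4 with $\vartheta=\tau/\sqrt2$ forces error

$$\tfrac14e^{-16\sqrt2\,T/\tau}.\tag{10}$$

For (a), take $F$ to be a line of norm $\sigma(A)$.

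For (b), choose $\tau$ with $\tau N(\tau)\ge0.99\Lambda(A)$, and put $T=\lfloor T'/N(\tau)\rfloor\ge1$. Fewer than $N(\tau)$ entries are read more than $T$ times. By the definition of $N(\tau)$, the other entries contain a subset of one line with norm greater than $\tau$. Apply (10), and use $16\sqrt2/0.99<23$. ∎

**Proof of Theorem 4.** (a) Use the $2T$ half-epochs as segments. Give weight one to the $n/2$ rows not read in a segment, and weight zero to the others. Lemma 4 applies with $\vartheta=an/\sqrt2$.

(b) Call the first $n^2/2$ positions *early* and the rest *late*. The indicator of an early position has variance $1/4$. By the Efron–Stein inequality, and after transposing if necessary, its mean variance within a column is at least $1/8$. There are therefore at least $n^3/8$ triples $(i,i',j)$ with $(i,j)$ early and $(i',j)$ late.

A random partition of the rows shows that some partition $I_1,I_2$ has at least $n^3/32$ such triples with $i\in I_1$ and $i'\in I_2$. Keep only the early positions in $I_1$ and the late positions in $I_2$.

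Repeatedly delete any row with fewer than $n/64$ kept positions, and any column with fewer than $n/64$ kept positions of either kind. Each of the at most $2n$ deletions destroys fewer than $n^2/64$ triples. Thus a nonempty submatrix survives.

In each surviving column, give the kept positions of each kind equal values summing to $an/64$. Set all other entries to zero. The nonzero values lie in $[a/64,a]$, so each surviving row has sum $r_i\ge an/64^2$.

Use the early and late parts of the epochs as the $2T$ segments. During an early part, assign weight $an/(64^2r_i)$ to the surviving rows of $I_2$ and zero to those of $I_1$. During a late part, exchange their roles. Lemma 4 applies with $\vartheta=an/512$.

(c) Take columns $0,\dots,R$ with $R=12T$. For each $s=1,\dots,R$, include $2k$ copies of the row $a(\mathbf e_{s-1}-\mathbf e_s)$, and call these rows *link $s$*. Fix an order.

An odd column $h$ has $2k$ entries from its left link $h$, and $2k$ from its right link $h+1$. Compare the first and last halves of these $4k$ entries in the order. Either $k$ right entries precede $k$ left entries, or $k$ left entries precede $k$ right entries. Keep the corresponding $k$ rows of each link, and switch off the others. In the first case say that $h$ *blocks rightward*, and in the second that it blocks leftward. Each link meets exactly one odd column, so these choices are consistent.

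There are $2T$ odd columns between $4T$ and $8T$. By symmetry, assume that at least $T$ of them block rightward. Let the column functions sum to $\psi$ with $\nu=ka^2$, and set $g_i(z_i)=z_i^2/2$ on the kept rows. The primal objective is $\Phi$, and (9) gives $\|z^*\|^2\le2\|\eta^*\|^2$.

Only column $0$ can produce a nonzero iterate without receiving a nonzero message. Suppose that a rightward-blocking column, and all lines to its right, hold only zeros at the start of an epoch. The column can become nonzero only through a kept left entry. By that time, all its kept right entries have already been read. Everything to its right therefore remains zero throughout the epoch.

By induction, the columns $s\ge8T$ are still zero after $T$ epochs. Hence

$$\|z-z^*\|^2\ge\sum_{s=8T}^{12T}q^{2s}\ge\tfrac13q^{16T}\|\eta^*\|^2\ge\tfrac16e^{-32T/\sigma(A)}\|z^*\|^2,$$

where we used $\ln(1/q)\le\nu^{-1/2}=2/\sigma(A)$. ∎
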